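\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,tcolorbox,natbib,hyperref}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\erf}{Erf}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sqw}{sq}
\newcommand{\concl}[1]{\begin{tcolorbox}[colback=gray!7,colframe=white,boxrule=0mm]
\textbf{Conclusion:} #1\end{tcolorbox}}

\title{\bf How Many Phases Does SignSGD Have?\\ Nearly Tight Bounds on Convex Quadratics}
\author{Claude}
\date{Autonomous unpublished manuscript}

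\begin{document}
\maketitle

\begin{abstract}
\noindent
The SDE of SignSGD has three phases, which lead from signal-dominated to noise-dominated gradients. We ask how often a coordinate that has reached the last phase can be sent back to the first. On a convex quadratic of dimension $d$ and condition number $\kappa$, we prove that there are $\mathcal{O}(\kappa d\log^2(2+\kappa dR))$ such returns in total, where $R$ is the initial signal-to-noise ratio. This bound is tight up to logarithmic factors when $\kappa$ is at most polynomial in $d$, even for isotropic Gaussian noise. For larger $\kappa$ the number of returns can be exponential in $d$, whereas for SGD it never exceeds $2d^2$. We also determine exactly which Hessians allow no return. These results concern the mean dynamics, and we transfer the upper and lower bounds to the SDE and to the discrete algorithm with an explicit step size. The upper bound rests on a dissipation inequality for the mean update. The lower bound embeds a chain of frequency multipliers in a positive definite Hessian.
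\end{abstract}

\section{Introduction}

SignSGD \citep{bernstein} moves each parameter by a fixed amount against the sign of its stochastic partial derivative. It is the simplest coordinate-wise adaptive optimizer and a common proxy for Adam \citep{balles18}. \citet{source} derived an SDE for it and identified three phases, distinguished by the ratio of the gradient to its noise. In Phase~1 the ratio is large and the sign is almost always correct. In Phase~3 it is small and the method resembles preconditioned SGD. Phase~2 lies in between. They bound the loss within each phase, describe a run as visiting the phases in this order, and confirm the description on a quadratic with a diagonal Hessian.

The ratio is a vector, however, so every coordinate has its own phase. A coordinate in Phase~3 is still pushed by the others through the off-diagonal entries of the Hessian, and it may be pushed back to Phase~1. Any analysis that proceeds phase by phase therefore meets the following question.
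\begin{center}
\emph{How many times can SignSGD return from Phase 3 to Phase 1 on a convex quadratic?}
\end{center}
One might expect a small number. The method has no momentum, its mean dynamics decreases the loss monotonically, and the corresponding count for SGD is at most $2d^2$ for every Hessian. We show that the worst case is instead about $\kappa d$, and can be exponential in $d$. These returns are caused neither by overshooting nor by random fluctuations, since they persist as the step size tends to zero.

\paragraph{Contributions.}
\begin{enumerate}
\item We characterize the Hessians for which no return is possible. The condition is diagonal dominance with the constant $\erf(3/2)$ (Theorem~\ref{thm:criterion});
\item For every Hessian, initialization, and choice of noise levels, we bound the number of returns by $\kappa d$ times a squared logarithm (Theorem~\ref{thm:upper});
\item We construct quadratics with $\Omega(\kappa d/\log^9\kappa)$ returns for $\kappa\le d^{\mathcal{O}(1)}$, with $\kappa^{1-o(1)}d$ returns for $\kappa=2^{o(d)}$, and with $2^{\Omega(d)}$ returns for $\kappa=2^{\mathcal{O}(d)}$ (Theorem~\ref{thm:lower});
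\item We extend both bounds to the SDE and to SignSGD itself (Theorem~\ref{thm:transfer}). We also show that noiseless sign descent in continuous time has $2^{\Theta(d)}$ linear pieces in the worst case, and that the upper bound fails for non-quadratic losses.
\end{enumerate}

\section{Related work}

\paragraph{Continuous-time models of sign methods.}
SDE approximations of optimizers were formalized by \citet{li17} and developed for RMSprop and Adam by \citet{malladi}. The SDE and the phases studied here are those of \citet{source}. In linear regression, \citet{xiao} derive high-dimensional risk curves for SignSGD, and \citet{kim} and \citet{wang} derive scaling laws. Without noise, \citet{ma} prove finite-time convergence of the sign flow, and \citet{leplat} treat its set-valued form in general norms. \citet{balles20} relate the speed of sign descent to the concentration of the Hessian on its diagonal. These works control the loss, and \citet{gupta} control the length of gradient trajectories. We know of no earlier upper or lower bound on the number of phase changes.

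\paragraph{Paths with many pieces.}
On a quadratic, the noiseless sign flow is the gradient flow of a polyhedral norm. Such flows are piecewise linear, and they have a simple structure under diagonal dominance \citep{burger}. Theorem~\ref{thm:criterion} is a counterpart of the latter fact in the presence of noise. The regularization paths of the Lasso and of support vector machines can have exponentially many pieces \citep{mairal,gartner}. Those paths solve a static problem at each parameter value, whereas the state of our flow is the integral of all its past updates.

The construction closest to ours is that of \citet{sima}, who simulate a binary counter in a symmetric continuous-time Hopfield network. From that literature we borrow the use of decreasing weights to make a symmetric coupling act in one direction. Their network stores bits in bistable units, which convexity rules out. We instead add phase-shifted square waves, a classical way to multiply a frequency in electronics. To approach $\kappa d$, we must also keep the weights as close together as the frequencies allow.

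\section{Formal statements \& insights: counting the phases}

This section states the results and outlines the arguments. Complete proofs are in the appendix.

\paragraph{Assumptions and notation.}
Except in Proposition~\ref{prop:nonquad}, $f(x)=\frac12x^\top Hx$ on $\R^d$, where $\mu I\preceq H\preceq LI$, $\mu>0$, and $\kappa=L/\mu$. We write $\langle u,v\rangle_H=u^\top Hv$. The gradient noises $Z_k\sim\mathcal N(0,\Sigma)$ are independent, with $\Sigma=\diag(\sigma_1^2,\dots,\sigma_d^2)$ and $\smin=\min_i\sigma_i>0$. SignSGD is the iteration
\begin{equation}\label{eq:alg}
x_{k+1}=x_k-\eta\sign(\nabla f(x_k)+Z_k).
\end{equation}
Set
\[
Y_i(x)=\frac{\partial_if(x)}{\sqrt2\,\sigma_i},\qquad s_i(x)=\erf(Y_i(x)),\qquad R=\frac{\|\nabla f(x_0)\|_2}{\smin}.
\]
The vector $s(x)$ is the mean of $\sign(\nabla f(x)+Z_k)$. The SDE of \citet[Corollary~3.3]{source} is
\begin{equation}\label{eq:sde}
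dX^\eta_t=-s(X^\eta_t)\,dt+\sqrt\eta\,\sqrt{I-\diag(s(X^\eta_t))^2}\,dW_t,\qquad X^\eta_0=x_0.
\end{equation}
Its limit as $\eta\to0$, with $\Sigma$ fixed, is the \emph{mean dynamics}
\begin{equation}\label{eq:mean}
\dot X_t=-s(X_t),\qquad X_0=x_0.
\end{equation}

\begin{definition}[Phases and returns]\label{def:returns}
With the thresholds of \citet[Lemma~3.4]{source}, coordinate $i$ is in \textbf{Phase 1} if $|Y_i|>\frac32$, in \textbf{Phase 3} if $|Y_i|<1$, and in \textbf{Phase 2} otherwise. It makes $n$ \emph{returns} along a path if there are times $a_1<b_1<\dots<a_n<b_n$ such that it is in Phase~3 at every $a_k$ and in Phase~1 at every $b_k$. Let $N_i$ be the supremum of such $n$, and let $N=\sum_iN_i$. Unless stated otherwise, the path is the solution of \eqref{eq:mean} on $[0,\infty)$.
\end{definition}

\subsection{When there is no return}

\begin{theorem}\label{thm:criterion}
Fix $H$, $\Sigma$, and $i$. Then $N_i=0$ for every $x_0$ if and only if
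\[
\sum_{j\ne i}|H_{ij}|\le\erf(3/2)\,H_{ii}.
\]
\end{theorem}

\textbf{Remark:} One form of ordering holds for every Hessian: once \emph{all} coordinates are in Phase~3, they can never \emph{all} be in Phase~1 at a later time. Indeed, the potential $\Phi$ in \eqref{eq:Phi} is increasing in each $|Y_i|$ and does not increase along \eqref{eq:mean}. The behavior described below takes place in states whose coordinates are in different phases.

\subsection{Upper bound}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for all $H$, $\Sigma$, and $x_0$,
\begin{equation}\label{eq:upper}
N\le C\,\kappa d\,\log^2(2+\kappa dR).
\end{equation}
The bound also holds if the thresholds $1$ and $\frac32$ are replaced by $\frac98$ and $\frac{11}8$. Moreover, all coordinates are in Phase~3 at all times $t\ge t_*:=2\sqrt{f(x_0)/\mu}$.
\end{theorem}

\begin{proof}[Proof idea]
In the inner product $\langle\cdot,\cdot\rangle_H$, the mean dynamics is the gradient flow of a convex function. The energy $\|s(X_t)\|_H^2$ starts below $Ld$ and decreases, and its drop on any time interval bounds the variance of $s(X_t)$ on that interval. Hence the squared oscillations of $s$ at each dyadic time scale sum to at most $\kappa d$. Every return changes an entry of $s$ by a constant, and only logarithmically many scales matter.
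\end{proof}

\textbf{Remark:} The time $t_*$ is the bound of \citet[Lemma~3.5]{source} on the duration of Phase~1. On quadratics it thus also bounds the \emph{last} visit of any coordinate to Phase~1.

\subsection{Lower bound}

For integers $d,\kappa\ge2$, a \emph{$(d,\kappa)$-instance} is a triple $(H,\Sigma,x_0)$ in dimension $d$ with
\[
I\preceq H\preceq\kappa I,\qquad \Sigma=\sigma^2I,\qquad \sigma=(\kappa d)^{-10},\qquad R\le(\kappa d)^{11}.
\]
The value of $\sigma$ is only a normalization, because multiplying $\sigma$, $x_0$, and time by a common factor does not change $N$ or $R$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,k_0>0$ such that the following hold.
\begin{enumerate}
\item If $k:=\big\lfloor\log_3\frac{\min(d,\kappa)}{32\log\kappa}\big\rfloor\ge k_0$, then some $(d,\kappa)$-instance has $N\ge c\,k^{-9}\kappa^{1-11/k}\,d$;
\item If $d\ge9$ and $\kappa=1680\cdot4^d$, then some $(d,\kappa)$-instance has $N\ge3^{d/6-3}$.
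\end{enumerate}
In both cases the returns occur in the time interval $[0,\frac12]$, and they go from $|Y_i|<\frac12$ to $|Y_i|>2$.
\end{theorem}

\begin{proof}[Proof idea]
We arrange the coordinates in layers. Two square waves a quarter period apart drive $2m$ coordinates, whose signs become square waves with evenly spaced shifts. Two alternating sums of these signs are square waves of $m$ times the frequency, and they drive the next layer. Since $H$ is symmetric, each layer also acts back on its driver. We compensate for this force exactly, so the weights of consecutive layers need only differ by a factor $\mathcal{O}(m)$. Finally, we lower the top eigenvalue by replacing each heavy coordinate with the average of many copies.
\end{proof}

These are not brief crossings. Each counted return comes with a cycle of which the coordinate spends at least $\frac38$ in Phase~1 and at least $\frac18$ in Phase~3 (Lemma~\ref{lem:noise}).

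\begin{corollary}\label{cor:tight}
Let $N^*(d,\kappa)$ be the largest $N$ among $(d,\kappa)$-instances. For each $p\ge1$ there are $c_p,\kappa_p>0$ such that, whenever $\kappa_p\le\kappa\le d^p$,
\[
c_p\,\frac{\kappa d}{\log^9\kappa}\ \le\ N^*(d,\kappa)\ \le\ C'\kappa d\log^2(\kappa d),
\]
where $C'$ is absolute. If $\kappa\to\infty$ and $\log\kappa=o(d)$, then $N^*(d,\kappa)\ge\kappa^{1-o(1)}d$.
\end{corollary}

\begin{proof}
The upper bound is \eqref{eq:upper}. In Theorem~\ref{thm:lower} we always have $k\le\log\kappa$. If $\kappa\le d^p$ is large, then $k\ge(\log_3\kappa)/(2p)$, so $\kappa^{11/k}\le3^{22p}$. In the last regime, $k\to\infty$.
\end{proof}

For comparison, apply Definition~\ref{def:returns} to the mean dynamics of SGD.

\begin{lemma}\label{lem:sgd}
Along $\dot X_t=-\nabla f(X_t)$, we have $N\le2d^2$ for all $H$, $\Sigma$, and $x_0$.
\end{lemma}

\begin{proof}
Each of the two functions $Y_i(X_t)\pm\frac54$ is a nonzero linear combination of at most $d+1$ real exponentials, so it has at most $d$ zeros by Rolle's theorem. Every return of coordinate $i$ contains a zero of one of them.
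\end{proof}

\concl{A single passage from Phase~1 to Phase~3 is guaranteed only for diagonally dominant Hessians. In general, SignSGD can return about $\kappa$ times per coordinate on average. The condition number affects SGD and SignSGD very differently here: the count stays quadratic in $d$ for the former and becomes exponential for the latter.}

\subsection{The SDE and the discrete algorithm}

\begin{theorem}\label{thm:transfer}
Let $T\ge\eta$. Let $X^\eta_t$ be either the solution of \eqref{eq:sde} or the path $x_{\lfloor t/\eta\rfloor}$ of \eqref{eq:alg}. With probability at least $1-2000\,\eta TL^2d/\smin^2$,
\[
\sup_{t\le T}\|Y(X^\eta_t)-Y(X_t)\|_\infty\le\tfrac18.
\]
On this event, the number of returns of $X^\eta$ in $[0,T]$ satisfies \eqref{eq:upper}. For the instances of Theorem~\ref{thm:lower} and $T=\frac12$, it also satisfies the lower bounds of that theorem.
\end{theorem}

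\begin{proof}[Proof idea]
The drift is monotone in $\langle\cdot,\cdot\rangle_H$, so errors add up without being amplified. This avoids a Gr\"onwall factor exponential in $LT/\smin$.
\end{proof}

In particular, SignSGD makes the returns of Theorem~\ref{thm:lower} with probability at least $1-\delta$ whenever $\eta\le\delta(\kappa d)^{-22}/1000$.

\subsection{Zero noise and non-quadratic losses}

Without noise, the dynamics is $\dot x\in-\Sign(Hx)$, where $\Sign(0)=[-1,1]$ in each coordinate. The energy bound then takes a form with no logarithm.

\begin{proposition}\label{prop:zero}
The velocity of the noiseless flow is piecewise constant, with successive values $v_1,\dots,v_n$ that satisfy $n\le3^d$ and $\sum_k\|v_{k+1}-v_k\|_2^2\le\kappa d$. For every $d\ge9$, some $H$ and $x_0$ give $n\ge3^{d/6-3}$.
\end{proposition}

For general strongly convex losses, the dependence on $R$ is no longer logarithmic.

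\begin{proposition}\label{prop:nonquad}
There is a strongly convex $f$ on $\R^2$ with Lipschitz gradient such that, for $\Sigma=I$, we have $N=\Omega(R)$ along a sequence of initializations with $R\to\infty$.
\end{proposition}

\section{Conclusion}

The three phases of SignSGD describe the state of a coordinate, and a run can pass through them many times. On convex quadratics we found the exact condition that excludes returns to Phase~1. We also showed that the worst-case number of returns is $\kappa d$, up to logarithms when $\kappa$ is polynomial in $d$, and that it can be exponential in $d$.

\paragraph{Limitations and future work.}
The lower bounds are worst-case constructions with large constants, and the exponential one uses an exponentially small step size. We ran no experiments and make no claim about how often returns occur in neural network training. We do not know whether the logarithmic factors in Corollary~\ref{cor:tight} can be removed. It would also be useful to count returns for random Hessians and for methods with momentum.

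\appendix

\section{Formal derivation - Upper bound}

Along \eqref{eq:mean}, write $g(t)=HX_t$, $Y(t)=Y(X_t)$, $s(t)=s(X_t)$, and $E(t)=\|s(t)\|_H^2$. Then $\dot g=-Hs$ and $\|Hs\|_\infty\le L\sqrt d$. Define
\begin{equation}\label{eq:Phi}
\Phi(x)=\sum_{i=1}^d\int_0^{(Hx)_i}\erf\Big(\frac{y}{\sqrt2\,\sigma_i}\Big)\,dy.
\end{equation}
This function is convex and nonnegative, with $\Phi(0)=0$ and $\nabla\Phi(x)=Hs(x)$. Thus $s$ is its gradient with respect to $\langle\cdot,\cdot\rangle_H$.

\subsection{Technical results}

The next lemma uses only the usual arguments for convex gradient flows.

\begin{lemma}\label{lem:diss}
The following hold along \eqref{eq:mean}.
\begin{enumerate}
\item $E$ is nonincreasing, $E\le Ld$, and $\frac{d}{dt}\Phi(X_t)=-E(t)$. Also $|\dot s_i|,|\dot Y_i|\le L\sqrt d/\smin$;
\item For $0\le a<b$,
\begin{equation}\label{eq:key}
\int_a^b\|s(t)-s(a)\|_H^2\,dt\le\int_a^b\big(E(a)-E(t)\big)\,dt\le(b-a)\big(E(a)-E(b)\big);
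\end{equation}
\item $t^2E(t)\le2f(x_0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\dot s=-DHs$, where $D$ is diagonal with $0<D_{ii}\le\sqrt{2/\pi}/\sigma_i$. Hence $\dot E=-2(Hs)^\top D(Hs)\le0$. The rest of the first item follows from $\|s\|_\infty\le1$ and the chain rule.

Convexity gives $\Phi(X_b)-\Phi(X_a)\ge\langle s(a),X_b-X_a\rangle_H$, which reads
\[
\int_a^b\langle s(a),s(t)\rangle_H\,dt\ge\int_a^bE(t)\,dt.
\]
Expanding the square on the left of \eqref{eq:key} now proves the second item.

Finally, the derivative of $f(X_t)+t\Phi(X_t)+\frac12t^2E(t)$ is $\Phi(X_t)-\langle s(t),X_t\rangle_H+\frac12t^2\dot E(t)$. This is nonpositive because $\Phi$ is convex and $\Phi(0)=0$. The third item follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:criterion}}

Let $\rho=\sum_{j\ne i}|H_{ij}|$, and suppose that $\rho\le\erf(3/2)H_{ii}$. Whenever $Y_i>\frac32$, we have $\dot g_i<\rho-\erf(3/2)H_{ii}\le0$. So $Y_i$ cannot enter $(\frac32,\infty)$ from below. By symmetry it cannot enter $(-\infty,-\frac32)$ from above, and $N_i=0$.

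Now suppose that $\rho>\erf(3/2)H_{ii}$. Choose $y>\frac32$ and $\epsilon\in(0,1)$ such that $\delta:=(1-\epsilon)\rho-\erf(y)H_{ii}>0$, and let $T=\sqrt2\sigma_iy/\delta$. Since $H$ is invertible, we can start from $g_i=0$ and $g_j=-A\sign(H_{ij})$ for $j\ne i$. Because $|\dot g_j|\le L\sqrt d$, a large $A$ ensures that $-\sum_{j\ne i}H_{ij}s_j\ge(1-\epsilon)\rho$ on $[0,T]$. On this interval, $\dot g_i\ge\delta$ as long as $Y_i\le y$. Hence $Y_i$ goes from $0$ to $y$ by time $T$, and $N_i\ge1$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

We may assume $x_0\ne0$. For $t\ge t_*$, Lemma~\ref{lem:diss} gives $\|s(t)\|_2^2\le2f(x_0)/(\mu t^2)\le\frac12$. Since $1/\sqrt2<\erf(1)$, all coordinates are then in Phase~3.

It suffices to count returns for the thresholds $\frac98$ and $\frac{11}8$. Take any finite family $(i_k,a_k,b_k)_{k\le n}$ of such returns, in which the intervals $[a_k,b_k]$ that belong to the same coordinate are disjoint. They all lie in $[0,t_*)$, and
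\[
|s_{i_k}(b_k)-s_{i_k}(a_k)|\ge\gamma:=\erf(11/8)-\erf(9/8)>0.
\]
For $h:[0,t_*)\to\R^d$, define the seminorm
\[
V(h)=\Big(\sum_{k\le n}|h_{i_k}(b_k)-h_{i_k}(a_k)|^2\Big)^{1/2}.
\]
We estimate it by a Haar expansion, as in the classical comparison of Besov and variation norms \citep{bergh}.

\textbf{One scale.} Split $[0,t_*)$ into $2^j$ equal half-open intervals, called the intervals of level $j$. Let $s^{(j)}$ be obtained by averaging $s$ on each of them. On the two halves of an interval $U=[a,b)$ of level $j$, the function $\Delta_j=s^{(j+1)}-s^{(j)}$ takes opposite values $\pm\delta_U$. The quantity $\|\delta_U\|_H^2$ is at most the variance of $s$ on $U$. So \eqref{eq:key} gives
\[
\|\delta_U\|_H^2\le\frac1{b-a}\int_a^b\|s(t)-s(a)\|_H^2\,dt\le E(a)-E(b).
\]
Summing over level $j$ yields $\sum_U\|\delta_U\|_2^2\le E(0)/\mu\le\kappa d$.

A return contributes to $V(\Delta_j)$ only if its endpoints lie in different intervals of level $j+1$. For a fixed coordinate, each such interval contains at most one left endpoint and at most one right endpoint of contributing returns. Using $(u-v)^2\le2u^2+2v^2$, we obtain
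\[
V(\Delta_j)^2\le8\sum_U\|\delta_U\|_2^2\le8\kappa d.
\]

\textbf{All scales.} Let $J$ be the least positive integer with $2^{-J}t_*L\sqrt d/\smin\le\gamma/4$. By Lemma~\ref{lem:diss}, $|s_i-s_i^{(J)}|\le\gamma/4$ everywhere. Since $s^{(0)}$ is constant,
\[
\frac\gamma2\sqrt n\le V(s^{(J)})\le\sum_{j<J}V(\Delta_j)\le J\sqrt{8\kappa d}.
\]
Thus $n\le32\gamma^{-2}J^2\kappa d$. Finally, $f(x_0)\le\|\nabla f(x_0)\|_2^2/(2\mu)$ implies $t_*L\sqrt d/\smin\le\kappa\sqrt{2d}\,R$. Therefore $J=\mathcal{O}(\log(2+\kappa dR))$. \qed

\section{Formal derivation - Lower bound}\label{app:lower}

We first build an exact solution of the noiseless dynamics. We then add noise, and finally choose the parameters.

\subsection{Square waves}

Let $\sqw(\tau)=(-1)^{\lfloor\tau\rfloor}$. Call a function $h$ \emph{antiperiodic} if $h(\tau+1)=-h(\tau)$. For odd $m$,
\begin{equation}\label{eq:mult}
\sum_{j=0}^{m-1}(-1)^j\sqw(\tau-j/m)=\sqw(m\tau).
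\end{equation}
Indeed, both sides are antiperiodic. On $[k/m,(k+1)/m)$ with $0\le k<m$, the left side equals $2\sum_{j\le k}(-1)^j-1=(-1)^k$.

The next lemma shows that two square waves can sustain a third one with any prescribed shift, despite a known disturbance $e$.

\begin{lemma}\label{lem:unit}
Let $\phi\in[0,1)$, and let $e$ be piecewise constant and antiperiodic with $|e|\le\frac12$. There are $\alpha,\beta\in\R$ with $|\alpha|+|\beta|\le6$, and a continuous piecewise linear function $G$ with $|G|\le8$, such that
\[
G'(\tau)=\alpha\sqw(\tau)+\beta\sqw(\tau-\tfrac12)-\sqw(\tau-\phi)-e(\tau)\ \text{ a.e.},\qquad G(\tau)\sqw(\tau-\phi)\ge0.
\]
\end{lemma}

\begin{proof}
A shift by $\frac12$ exchanges the two driving waves up to sign, so we may assume $\phi<\frac12$. Set $\alpha-\beta=3$ and $\alpha+\beta=B$. The drive $\alpha\sqw(\tau)+\beta\sqw(\tau-\frac12)$ then equals $3$, $B$, and $-3$ on $[0,\frac12)$, $[\frac12,1)$, and $[1,\frac32)$. Define $G$ by its derivative and by $G(\phi)=0$, and choose the unique $B$ for which $G(1+\phi)=0$. Then $G$ is antiperiodic, so it suffices to prove $G\ge0$ on $[\phi,1+\phi]$.

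We have $G'\in[\frac32,\frac52]$ on $(\phi,\frac12)$ and $G'\in[-\frac92,-\frac72]$ on $(1,1+\phi)$. Hence $G\ge0$ on these intervals. Moreover, $a=G(\frac12)$ and $b=G(1)$ satisfy
\[
0\le a\le\tfrac54,\qquad0\le b\le\tfrac94,\qquad a+b\ge\tfrac32(\tfrac12-\phi)+\tfrac72\phi\ge\tfrac34.
\]
Let $\bar e$ be the mean of $e$ on $[\frac12,1]$. For $\tau$ in this interval, put $\delta=\min(\tau-\frac12,1-\tau)$. The chord of $G$ is $2a(1-\tau)+2b(\tau-\frac12)\ge\frac32\delta$. The difference between $G$ and its chord vanishes at both ends and has derivative $\bar e-e\in[-1,1]$, so it is at least $-\delta$. Hence $G\ge0$ on $[\frac12,1]$ too.

Finally, $B=1+\bar e+2(b-a)\in[-2,6]$, so $|\alpha|+|\beta|=\max(3,|B|)\le6$. Then $|G'|\le8$, and $|G|\le8$ because $G$ vanishes in every unit interval.
\end{proof}

\subsection{The chain of frequency multipliers}

\begin{proposition}\label{prop:chain}
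Let $\Gamma=336$ and $K\ge1$. Let $m_1,\dots,m_K\ge3$ be odd, and put $M_0=1$, $M_\ell=m_1\cdots m_\ell$, and $M=M_K$. Assume that $m_\ell\le3M_{\ell-1}$ and $32m_\ell\le\kappa$ for all $\ell$. Then there are a dimension $d_0$ with
\begin{equation}\label{eq:dim}
\frac M\kappa\le d_0\le2+2\sum_{\ell=1}^Km_\ell+\frac{5\,\Gamma^{K+1}M}{\kappa},
\end{equation}
a matrix $I\preceq H\preceq\kappa I$, and a Lipschitz path $\bar x:[0,\frac12]\to\R^{d_0}$ with the following properties, where $\bar g=H\bar x$ and $\bar s=-\dot{\bar x}$.
\begin{enumerate}
\item $\bar s\in\Sign(\bar g)$ a.e., and $\bar s$ is constant between consecutive multiples of $1/(4M)$;
\item $\|\bar g(0)\|_\infty\le\kappa\sqrt{d_0}$;
\item One coordinate, the \emph{output} $o$, behaves as follows, where $\{\cdot\}$ denotes the fractional part: $|\bar g_o(t)|\ge1/(4M)$ if $\{Mt\}\in[\frac14,\frac58]$, and $\bar s_o(t)=0$ if $\{Mt\}\in(\frac34,1)$.
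\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Step 1: units and their target signs.} We use layers $0,\dots,K+1$ of \emph{units}. Layers $0$ and $K+1$ have one unit each. For $1\le\ell\le K$, layer $\ell$ has the units $(\ell,j)$ with $0\le j<2m_\ell$. Put $m_0=m_{K+1}=1$ and $M_{K+1}=M$. For a vector $z$ indexed by the units, define the linear forms $p_0(z)=z_0$, $q_0(z)=-z_0$, and
\[
p_\ell(z)=\sum_{j<m_\ell}(-1)^jz_{\ell,2j},\qquad q_\ell(z)=\sum_{j<m_\ell}(-1)^jz_{\ell,2j+1}\qquad(1\le\ell\le K).
\]
The target signs, defined for all $t\in\R$, are
\[
\zeta_0(t)=1,\qquad\zeta_{\ell,j}(t)=\sqw\Big(M_{\ell-1}t-\frac j{2m_\ell}\Big),\qquad\zeta_{K+1}(t)=\sqw(Mt)\,\mathbf 1_{\{Mt\}<3/4}.
\]
They can jump only at multiples of $1/(4M)$. By \eqref{eq:mult},
\begin{equation}\label{eq:pq}
p_\ell(\zeta(t))=\sqw(M_\ell t),\qquad q_\ell(\zeta(t))=\sqw(M_\ell t-\tfrac12)
\end{equation}
for all $t$ if $1\le\ell\le K$. The same identities hold for $\ell=0$ when $t\in[0,\frac12)$.

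\textbf{Step 2: the Hessian.} To each unit $u$ of a layer $\ell\ge1$ we attach the linear form
\[
r_u(z)=z_u-\alpha_up_{\ell-1}(z)-\beta_uq_{\ell-1}(z),\qquad|\alpha_u|+|\beta_u|\le6,
\]
whose coefficients are chosen in Step~3. For $0\le\ell\le K+1$, define the weights and multiplicities
\[
w_\ell=\Gamma^{K+1-\ell}M/M_\ell,\qquad n_\ell=\lceil4m_\ell w_\ell/\kappa\rceil.
\]
Thus $w_\ell=\Gamma m_{\ell+1}w_{\ell+1}$ and $w_{K+1}=n_{K+1}=1$. For $1\le\ell\le K$, we have $n_\ell\le w_\ell/8+1\le w_\ell/4$.

Each unit of layer $\ell$ is represented by $n_\ell$ coordinates, its \emph{copies}. Let $d_0$ be the total number of coordinates, and let $(Px)_u$ be the average of $x$ over the copies of $u$. Define $H$ by
\[
x^\top Hx=\|x\|_2^2+Q(Px),\qquad Q(z)=\sum_{\ell=1}^{K+1}w_\ell\sum_{u\in\text{layer }\ell}r_u(z)^2.
\]
Clearly $H\succeq I$. Let $z_{[\ell]}$ be the part of $z$ in layer $\ell$. For $u$ in layer $\ell$, Cauchy--Schwarz gives $r_u(z)^2\le2z_u^2+72m_{\ell-1}\|z_{[\ell-1]}\|_2^2$. Layer $\ell+1$ has at most $2m_{\ell+1}$ units, and $144m_{\ell+1}w_{\ell+1}\le w_\ell$. Therefore, for $z=Px$,
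\[
Q(z)\le\sum_{\ell=0}^{K+1}3m_\ell w_\ell\|z_{[\ell]}\|_2^2\le\frac{3\kappa}4\sum_{\ell=0}^{K+1}n_\ell\|z_{[\ell]}\|_2^2\le\frac{3\kappa}4\|x\|_2^2.
\]
Hence $H\preceq\kappa I$. For the dimension, $d_0\ge n_0\ge M/\kappa$. The assumption $m_\ell\le3M_{\ell-1}$ gives $m_\ell^2w_\ell\le3\Gamma^{-\ell}w_0$, so
\[
d_0=n_0+1+\sum_{\ell=1}^K2m_\ell n_\ell\le2+2\sum_{\ell=1}^Km_\ell+\Big(4+\frac{24}{\Gamma-1}\Big)\frac{w_0}\kappa.
\]
This proves \eqref{eq:dim}.

\textbf{Step 3: the coefficients.} Let $\bar s(t)$ equal $\zeta_u(t)$ on every copy of $u$. We construct $\bar g$ on $[0,\frac12]$ with $\dot{\bar g}=-H\bar s$ and $\bar s\in\Sign(\bar g)$ a.e. Then $\bar x=H^{-1}\bar g$ is the required path. We proceed from the last layer to the first.

\emph{Layer $K+1$.} Its only coordinate is the output $o$. Take $\alpha=\frac32$ and $\beta=-\frac32$. With $\tau=Mt$, \eqref{eq:pq} gives
\[
-(H\bar s)_o=\tfrac32\sqw(\tau)-\tfrac32\sqw(\tau-\tfrac12)-2\zeta_{K+1}.
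\]
This is antiperiodic in $\tau$ and equals $1$, $-2$, and $0$ on $[0,\frac12)$, $[\frac12,\frac34)$, and $[\frac34,1)$. Start from $\bar g_o(0)=0$. Then $\bar g_o$ rises to $1/(2M)$ at $\tau=\frac12$, returns to $0$ at $\tau=\frac34$, and stays there until $\tau=1$. It then repeats with alternating signs. So $\bar s_o\in\Sign(\bar g_o)$, and property~3 holds.

\emph{Layers $\ell=K,\dots,1$.} Suppose that the coefficients of layer $\ell+1$ are fixed. Let $i$ be a copy of $u=(\ell,j)$. Differentiating the quadratic form gives
\begin{equation}\label{eq:row}
(H\bar s)_i=\frac{w_\ell}{n_\ell}\big(r_u(\zeta)+e_u\big),\qquad
e_u=\frac{n_\ell}{w_\ell}\zeta_u+\frac{w_{\ell+1}}{w_\ell}\sum_{v\in\text{layer }\ell+1}\frac{\partial r_v}{\partial z_u}\,r_v(\zeta).
\end{equation}
The function $e_u$ involves only coefficients that are already fixed. We have $|\partial r_v/\partial z_u|\le6$, and $|r_v(\zeta)|\le7$ by \eqref{eq:pq}. Hence
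\[
|e_u|\le\frac14+\frac{2m_{\ell+1}\cdot42}{\Gamma m_{\ell+1}}=\frac12.
\]
Moreover, $e_u$ is a linear combination of the target signs of layers $\ell$ and $\ell+1$. Since $m_\ell$ is odd, it is antiperiodic in $\tau=M_{\ell-1}t$.

Apply Lemma~\ref{lem:unit} to $e_u$ and $\phi=j/(2m_\ell)$. It provides $\alpha_u$, $\beta_u$, and $G_u$, and we set
\[
\bar g_i(t)=\frac{w_\ell}{n_\ell M_{\ell-1}}\,G_u(M_{\ell-1}t).
\]
By \eqref{eq:row}, and by \eqref{eq:pq} for layer $\ell-1$, we have $\dot{\bar g}_i=-(H\bar s)_i$ a.e.\ on $[0,\frac12]$. Also $\bar g_i\zeta_u\ge0$ with $\zeta_u=\pm1$, so $\bar s_i\in\Sign(\bar g_i)$. Finally, $|\bar g_i|\le8w_\ell/n_\ell\le2\kappa\le\kappa\sqrt{d_0}$, as $d_0\ge8$.

\emph{Layer $0$.} Start each copy $i$ at $\bar g_i(0)=\kappa\sqrt{d_0}$ and integrate $\dot{\bar g}_i=-(H\bar s)_i$. Since $|(H\bar s)_i|\le\kappa\sqrt{d_0}$, the result stays positive on $[0,\frac12]$, in agreement with $\zeta_0=1$.
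\end{proof}

\subsection{Adding noise}

\begin{lemma}\label{lem:noise}
In the setting of Proposition~\ref{prop:chain}, let $\Sigma=\sigma^2I$ with $0<\sigma\le(\kappa d_0)^{-10}$, and start \eqref{eq:mean} at $\bar x(0)$. In each cycle $[j/M,(j+1)/M]\subset[0,\frac12]$, we have $|Y_o|>2$ whenever $\{Mt\}\in[\frac14,\frac58]$, and $|Y_o|<\frac12$ during at least half of the last quarter of the cycle. In particular, the output makes at least $M/3$ returns from $|Y_o|<\frac12$ to $|Y_o|>2$.
\end{lemma}

\begin{proof}
Put $\nu=\kappa d_0$, so that $\nu\ge\max(M,96)$. Let $\xi$ be a standard Gaussian variable.

\textbf{Positions.} Since $\bar s_i\in\Sign(\bar g_i)$ and $|s_i|\le1$, Markov's inequality gives
\[
(g_i-\bar g_i)(s_i-\bar s_i)\ge-|g_i|(1-|s_i|)=-|g_i|\,\mathbb P(\sigma|\xi|>|g_i|)\ge-\sigma.
\]
Hence $\frac d{dt}\|X_t-\bar x(t)\|_H^2\le2d_0\sigma$. On $[0,\frac12]$ we get
\begin{equation}\label{eq:pos}
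\|X_t-\bar x(t)\|_H\le\sqrt{d_0\sigma},\qquad\|g(t)-\bar g(t)\|_2\le\sqrt{\nu\sigma}.
\end{equation}
If $\{Mt\}\in[\frac14,\frac58]$, then $|g_o|\ge\frac1{4\nu}-\nu^{-9/2}>3\sigma$, and so $|Y_o|>2$.

\textbf{Velocities.} All integrals below are over $[0,\frac12]$. From $\int_0^\infty\mathbb P(\sigma|\xi|>y)\,dy\le\sigma$ we get $0\le\|Hx\|_1-\Phi(x)\le d_0\sigma$. We also have
\[
\int\|s\|_H^2=\Phi(X_0)-\Phi(X_{1/2}),\qquad\int\|\bar s\|_H^2=\|\bar g(0)\|_1-\|\bar g(\tfrac12)\|_1,
\]
where the second identity uses $\frac d{dt}|\bar g_i|=\bar s_i\dot{\bar g}_i$ a.e. With \eqref{eq:pos}, this yields
\[
\int\big(\|s\|_H^2-\|\bar s\|_H^2\big)\le d_0\sigma+d_0\sqrt{\kappa\sigma}.
\]
On each of the $2M$ intervals of length $1/(4M)$, the vector $\bar s$ is constant with $\|\bar s\|_H\le\sqrt\nu$, and the integral of $s-\bar s$ is an increment of $\bar x-X$. So \eqref{eq:pos} gives $|\int\langle\bar s,s-\bar s\rangle_H|\le4Md_0\sqrt{\kappa\sigma}$. Combining the two estimates,
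\[
\int\|s-\bar s\|_H^2\le d_0\sigma+(8M+1)d_0\sqrt{\kappa\sigma}\le10\nu^2\sqrt\sigma\le10\nu^{-3}.
\]
Since $H\succeq I$, the set where $|s_o-\bar s_o|\ge\frac12$ has measure at most $40\nu^{-3}\le1/(8M)$. The last quarter of a cycle has length $1/(4M)$, and $\bar s_o=0$ there. On at least half of it we therefore have $|s_o|<\frac12<\erf(\frac12)$, which implies $|Y_o|<\frac12$.

Finally, $Y_o(0)=0$, and $[0,\frac12]$ contains $(M-1)/2\ge M/3$ complete cycles.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We take a block-diagonal Hessian made of one or more copies of the matrix in Proposition~\ref{prop:chain}, each started at $\bar x(0)$. We pad it to dimension $d$ with an identity block started at $0$. The blocks evolve independently under \eqref{eq:mean}. With $\sigma=(\kappa d)^{-10}$, Lemma~\ref{lem:noise} applies to each copy. Property~2 gives $\|\nabla f(x_0)\|_2\le\kappa d$, so the result is a $(d,\kappa)$-instance. It remains to choose the $m_\ell$.

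\textbf{Part 1.} Let $D=\min(d,\kappa)$ and $K_0=\lceil\log_2k\rceil+\lceil2(\log_3\kappa)/k\rceil$. Consider the sequence
\[
m_\ell=3^{\min(2^{\ell-1},\,k)},\qquad1\le\ell\le K_0.
\]
Each exponent is at most one plus the sum of the earlier ones, so $m_\ell\le3M_{\ell-1}$. The last $\lceil2(\log_3\kappa)/k\rceil$ terms equal $3^k$, so the product is at least $\kappa^2\ge\kappa D$. Since $\log_2\Gamma<9$ and $2\log_3\Gamma<11$,
\[
\Gamma^{K_0+1}\le\Gamma^3k^9\kappa^{11/k}.
\]
Let $M$ be the largest power of $3$ not exceeding $\kappa D/(10\,\Gamma^{K_0+1})$. Because $\kappa\ge D\ge3^k$, a large enough absolute constant $k_0$ ensures that $M\ge3$ and $K_0\le\log\kappa$.

Drop the final terms of the sequence, and lower the last remaining one to a smaller power of $3$ if necessary, so that the product equals $M$. The inequalities $m_\ell\le3M_{\ell-1}$ are preserved. We have $\sum_\ell m_\ell\le3^k\log\kappa\le D/32$, and in particular $32m_\ell\le\kappa$. Proposition~\ref{prop:chain} therefore applies, with $d_0\le2+D/16+D/2\le D$. Using $\lfloor d/D\rfloor\ge d/(2D)$ blocks, we obtain
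\[
N\ge\frac d{2D}\cdot\frac M3\ge\frac{\kappa d}{180\,\Gamma^{K_0+1}}\ge\frac{\kappa^{1-11/k}\,d}{180\,\Gamma^3k^9}.
\]

\textbf{Part 2.} Take $K=\lfloor(d-3)/6\rfloor\ge1$ and $m_\ell=3$ for all $\ell$. Then $5\,\Gamma^{K+1}M=1680\cdot1008^K\le\kappa$, so $d_0\le6K+3\le d$. One block gives $N\ge3^{K-1}\ge3^{d/6-3}$. \qed

\section{Formal derivation - The SDE and the discrete algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Let $a=\smin^2/(128L)$. We use two facts about points $x,x'\in\R^d$. First, $\|x-x'\|_H^2<a$ implies $\|Y(x)-Y(x')\|_\infty<\frac1{16}$. Second, the convexity of $\Phi$ gives
\begin{equation}\label{eq:mono}
\langle x-x',s(x)-s(x')\rangle_H\ge0.
\end{equation}

\textbf{The SDE.} By It\^o's lemma, \eqref{eq:mono}, and $\operatorname{Tr}H\le Ld$, the process $\|X^\eta_t-X_t\|_H^2+\eta Ld(T-t)$ is a nonnegative supermartingale on $[0,T]$. It reaches $a$ with probability at most $\eta TLd/a=128\,\eta TL^2d/\smin^2$.

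\textbf{The algorithm.} Let $n=\lfloor T/\eta\rfloor$ and $u_k=x_k-X_{k\eta}$. Then
\[
u_{k+1}-u_k=-\eta\big(s(x_k)-s(X_{k\eta})\big)-\eta\xi_k+\rho_k,\qquad
\rho_k=\int_{k\eta}^{(k+1)\eta}\big(s(X_t)-s(X_{k\eta})\big)\,dt,
\]
where $\xi_k$ has mean zero given the past $\mathcal F_k$. By Cauchy--Schwarz and \eqref{eq:key}, $\|\rho_k\|_H^2\le\eta^2\big(E(k\eta)-E((k+1)\eta)\big)$. Hence $\sum_k\|\rho_k\|_H^2\le\eta^2Ld$. We also have $\|u_{k+1}-u_k\|_H^2\le4\eta^2Ld$. Expand the square, and use \eqref{eq:mono} together with $2\langle u_k,\rho_k\rangle_H\le\|u_k\|_H^2/n+n\|\rho_k\|_H^2$. This gives
\[
\mathbb E\big[\|u_{k+1}\|_H^2\mid\mathcal F_k\big]\le\Big(1+\frac1n\Big)\|u_k\|_H^2+c_k,\qquad c_k=n\|\rho_k\|_H^2+4\eta^2Ld.
\]
The $c_k$ are deterministic. So $(1+\frac1n)^{-k}\|u_k\|_H^2+\sum_{j=k}^{n-1}c_j$ is a nonnegative supermartingale for $k\le n$, with initial value at most $5\eta TLd$. Since $(1+\frac1n)^n<2.8$,
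\[
\mathbb P\Big(\max_{k\le n}\|u_k\|_H^2\ge a\Big)\le\frac{14\,\eta TLd}a\le\frac{2000\,\eta TL^2d}{\smin^2}.
\]
We may assume that the right side is less than $1$. As $T\ge\eta$, this forces $\eta L\sqrt d/\smin<\frac1{16}$. By Lemma~\ref{lem:diss}, each $Y_i(X_t)$ then changes by less than $\frac1{16}$ between consecutive grid times. This proves the uniform bound $\frac18$.

\textbf{Returns.} On this event, every return of $X^\eta$ is a return of $X$ for the thresholds $\frac98$ and $\frac{11}8$, so Theorem~\ref{thm:upper} applies. Conversely, every return of $X$ from $|Y_i|<\frac12$ to $|Y_i|>2$ is a return of $X^\eta$.
\end{proof}

\section{Formal derivation - Zero noise and non-quadratic losses}

\begin{proof}[Proof of Proposition~\ref{prop:zero}]
We use the following result of \citet[Theorems~3.1 and~3.2]{brezis}. For a convex real-valued function $\Phi_0$ on a Euclidean space, the inclusion $\dot x\in-\partial\Phi_0(x)$ has a unique Lipschitz solution from each initial point. Its right derivative $-s(t)$ exists everywhere and is right-continuous, and $s(t)$ is the element of least norm of $\partial\Phi_0(x(t))$. The function $E(t)=\|s(t)\|^2$ is nonincreasing, and $\Phi_0(x(t))$ has right derivative $-E(t)$.

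Apply this to $\Phi_0(x)=\|Hx\|_1$ with the inner product $\langle\cdot,\cdot\rangle_H$, for which $\partial\Phi_0(x)=\Sign(Hx)$. The derivation of \eqref{eq:key} is unchanged. The vector $s(t)$ depends only on the sign pattern of $Hx(t)$, so $E$ takes at most $3^d$ values. Each is taken on an interval $[t_{k-1},t_k)$, and $s$ is constant on that interval by \eqref{eq:key} and right-continuity.

Now take $a\in[t_{k-1},t_k)$ and $b\in(t_k,t_{k+1})$ in the first inequality of \eqref{eq:key}. It becomes
\[
\|v_{k+1}-v_k\|_H^2\le\|v_k\|_H^2-\|v_{k+1}\|_H^2.
\]
Summing over $k$ gives $\sum_k\|v_{k+1}-v_k\|_2^2\le Ld/\mu=\kappa d$.

For the lower bound, take the path $\bar x$ used in Part~2 of Theorem~\ref{thm:lower}. It solves the inclusion, and its velocity changes in each of at least $3^{d/6-3}$ cycles.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nonquad}]
Write points of $\R^2$ as $(u,v)$, and let
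\[
f(u,v)=500u^2+\tfrac12v^2+200\sin(u)\sin(v/20).
\]
We have $f_{uu}\in[800,1200]$, $f_{vv}\in[\frac12,\frac32]$, and $|f_{uv}|\le10$. Hence $\frac14I\preceq\nabla^2f\preceq1300I$. Start \eqref{eq:mean} at $(n,0)$, so that $R=1000n+\mathcal{O}(1)$. Since $f_v=v+10\sin(u)\cos(v/20)$, the strip $|v|\le10$ is invariant. For $t\le n-1$ we have $u\ge1$ and $f_u\ge800$, so $u$ decreases at a speed in $[0.99,1]$.

Every time interval of length $24$ contains a time at which $v$ is in Phase~3. Otherwise $v$ would move monotonically by at least $24\erf(1)>20$, which is impossible in the strip.

Every interval of length $7$ in $[0,n-1]$ contains two times, less than $3.2$ apart, at which $\sin u$ equals $1$ and $-1$. The values of $f_v$ at these times differ by at least $20\cos(\frac12)-3.2>14$. At one of them $|f_v|>7$, so $v$ is in Phase~1.

Thus every interval of length $31$ in $[0,n-1]$ contains a return, and $N\ge\lfloor(n-1)/31\rfloor$.
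\end{proof}

\end{document}
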